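# HOW MANY FISHER LABELS ARE INDEPENDENT? AN ALEXANDER–HIRSCHOWITZ THEOREM FOR AMORTIZED DERIVATIVE SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fisher-informed neural operators are trained on derivatives along $m$ parameter directions that are computed once and reused at every input. Each input then supplies $m+1$ labels per output, but reuse can make these labels redundant. We determine the redundancy exactly for polynomial surrogates of degree $k\ge3$ in $d$ parameters, for every rank $6\le m\le d$. With $N$ general inputs, of which $N_L$ carry derivatives, the number of undetermined coefficients per output is

$$\max\Big\{0,\ \tbinom{d-m+k}{k}-N,\ \tbinom{d+k}{k}-N-mN_L\Big\}.$$

This extends the Alexander–Hirschowitz theorem from full gradients to a common proper subspace of directions. The known extension to partial gradients requires new general directions at each input. Our formula gives sharp sample thresholds for exact nonlinear maximum-likelihood inversion, both within the supervised subspace and in the full space. For cubics with $d=4096$ and $m=400$, derivative labels reduce the first threshold by a factor of about 1500 and the second by a factor of only 1.36.

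## 1 INTRODUCTION

A surrogate used for inversion must reproduce how a simulator responds to its parameters. Derivative-informed training therefore fits Jacobian information together with values (Czarnecki et al., 2017; O'Leary-Roseberry et al., 2023). The Fisher-informed neural operator (FINO; Anonymous, 2027) restricts this information to the leading eigenvectors of an averaged Fisher matrix. It uses the same eigenvectors at all training inputs, while the surrogate and the inverse search retain every parameter. Its recovery analysis treats affine maps and takes the forward and derivative errors as given.

This design raises an earlier question: *how many of the labels are independent, and when do they determine the inverse solution?* Derivatives along a common basis are linked by the symmetry of mixed partials. They are also linked to the values, and they vanish on every function of the unsupervised coordinates. Counting labels therefore does not answer the question.

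We answer it for polynomial maps, the first nonlinear models beyond the affine setting. For full gradients the answer is the theorem of Alexander & Hirschowitz (1995). For general directions chosen separately at each input it is due to Brambilla & Ottaviani (2011). A reused basis is a degenerate configuration for the latter theorem, and its conclusion can fail there. We show that, in degree at least three, functions of the unsupervised coordinates account for the entire failure.

**Contributions.**

- We compute the exact rank of the FINO labels for all $k\ge3$, $6\le m\le d$ and $N_L\le N$. A separate formula covers quadratics.
- We obtain necessary and sufficient sample sizes for exact restricted and full-space inversion. Below either threshold, almost any candidate parameter is a maximum-likelihood estimate (MLE) for some surrogate with zero training loss.
- We determine the cost of amortization. Up to rounding, derivative labels reduce the number of inputs needed for identification by the factor $\min\{m+1,\binom{d+k}{k}/\binom{d-m+k}{k}\}$.

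## 2 PRELIMINARIES

### 2.1 Observation model and maximum likelihood

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\mathbb R^d$. The simulator $\mathcal F$ and the surrogate $\mathcal F_{\rm nn}$ map $\mathbb R^d$ to $\mathbb R^{d_{\rm out}}$ and have components in $\mathcal P_k$. For a surjective linear observation operator $\mathcal R$ and noise covariance $\Sigma_{\rm obs}\succ0$, the negative log-likelihood is

$$\mathcal L(a)=\tfrac12\big\|\Sigma_{\rm obs}^{-1/2}(\mathcal R\mathcal F(a)-d_{\rm obs})\big\|_2^2 .$$

We allow one additional simulator evaluation at a reference point $a_{\rm ref}$. Thus $\mathcal L_{\rm nn}$ denotes the same objective with $\mathcal F$ replaced by the additively corrected surrogate $\mathcal F_{\rm nn}+\mathcal F(a_{\rm ref})-\mathcal F_{\rm nn}(a_{\rm ref})$.

### 2.2 Supervised and unsupervised coordinates

Let $\hat V_m\in\mathbb R^{d\times m}$ be the amortized Fisher basis and $\mathcal V$ its range. Restricted inversion minimizes over $a_{\rm ref}+\mathcal V$, and full-space inversion minimizes over $\mathbb R^d$. Our results hold for every $\mathcal V$, however it was selected.

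Set $n=d-m$ and write $a=(x,y)\in\mathbb R^m\times\mathbb R^n$, with $x$ the coordinates along $\mathcal V$. Define

$$D=\binom{d+k}{k},\qquad A=\binom{n+k}{k}.$$

Here $D=\dim\mathcal P_k$, and $A$ is the dimension of the subspace of polynomials in $y$ alone.

## 3 AMBIGUITY LEFT BY DERIVATIVE SUPERVISION

Given the basis, draw $a_1,\dots,a_N$ independently from a distribution with a density. The first $N_L$ inputs carry derivative labels. The FINO objective is a positively weighted sum of the terms

$$\|(\mathcal F_{\rm nn}-\mathcal F)(a_i)\|_2^2\quad(i\le N),\qquad \|D_a(\mathcal F_{\rm nn}-\mathcal F)(a_i)\hat V_m\|_{\rm F}^2\quad(i\le N_L).$$

Its minimum is zero. A surrogate attains this minimum exactly when each component of $\mathcal F_{\rm nn}-\mathcal F$ belongs to the *ambiguity space*

$$\mathcal K=\{f\in\mathcal P_k:\ f(a_i)=0\ \ (i\le N),\quad \nabla_xf(a_i)=0\ \ (i\le N_L)\}.$$

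There are $N+mN_L$ equations, and polynomials in $y$ satisfy all the derivative equations automatically. Hence

$$\dim\mathcal K\ \ge\ \max\{0,\ \underbrace{A-N}_{\text{unsupervised coordinates}},\ \underbrace{D-N-mN_L}_{\text{label count}}\}.\tag{1}$$

## 4 THEORY: EXACT THRESHOLDS FOR RECOVERY

Section 4.1 decides whether there are dependencies beyond those in (1). Section 4.2 translates the answer to inversion, and Section 4.3 compares reused and resampled directions.

### 4.1 Rank of the labels

**Theorem 1 (Interpolation along a common subspace).** *Let $k\ge3$, $6\le m\le d$ and $0\le N_L\le N$. Almost surely,*

$$\dim\mathcal K=\max\{0,\ A-N,\ D-N-mN_L\}.\tag{2}$$

Appendices A–D give the proof. We grade polynomials by their degree in $x$ and move the inputs to different scales, so that each input acts on few degrees in the limit. Two difficulties arise. Quadratic forms in $x$ have dependent gradient labels, and they occur for every $k$. We remove these dependencies by treating two or three copies together. In addition, the value and gradient at one input may act on different degrees, which couples the limiting systems. An induction on the top degree handles this coupling.

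The assumption $k\ge3$ is necessary, because the dependencies among quadratic forms survive when $k=2$.

**Proposition 1 (Quadratic surrogates).** *Let $k=2$ and $1\le m\le d$. Put $\nu=\min\{N_L,d+1\}$ and $\tau=(\nu-n-1)_+$. Almost surely,*

$$\dim\mathcal K=\Big(D-m\nu+\tbinom{\tau}{2}-\min\{N_L,A\}-(N-N_L)\Big)_+ .$$

### 4.2 Recovery

**Theorem 2 (Sharp thresholds for likelihood recovery).** *Under the assumptions of Theorem 1, with $N\ge1$, the following statements hold almost surely.*

**(i) Restricted space.** *If*

$$mN_L+\max\{N,A\}\ge D,\tag{3}$$

*then $\mathcal L_{\rm nn}=\mathcal L$ on $a_{\rm ref}+\mathcal V$ for every zero-loss surrogate, every $a_{\rm ref}$ and every $d_{\rm obs}$.*

**(ii) Full space.** *If*

$$N\ge A\quad\text{and}\quad N+mN_L\ge D,\tag{4}$$

*then $\mathcal F$ is the only zero-loss surrogate.*

**(iii) Sharpness.** *Suppose (3) fails. For almost every $a_{\rm ref}$, almost every $a'\in a_{\rm ref}+\mathcal V$ and every $d_{\rm obs}$, some zero-loss surrogate has $\mathcal L_{\rm nn}(a')=0$. If (4) fails, the same holds for every $a_{\rm ref}$ and almost every $a'\in\mathbb R^d$.*

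Above each threshold, the simulator and surrogate have the same minimizers and gradient trajectories on the corresponding search space. No convexity is needed. Below it, exact fitting of the labels leaves the MLE essentially arbitrary. Appendix E proves Theorem 2 and Proposition 1.

### 4.3 The cost and benefit of a reused basis

When every input carries derivatives, the two thresholds are

$$N_{\rm res}=\Big\lceil\min\Big\{\frac{D}{m+1},\frac{D-A}{m}\Big\}\Big\rceil,\qquad N_{\rm full}=\max\Big\{A,\Big\lceil\frac{D}{m+1}\Big\rceil\Big\}.$$

Values alone require $D$ inputs for either task. With new general directions at each input, identification requires $N_{\rm new}=\lceil D/(m+1)\rceil$ inputs (Brambilla & Ottaviani, 2011, Theorem 1.1). Thus $N_{\rm res}\le N_{\rm new}\le N_{\rm full}$.

**Reuse is free when $D\ge(m+1)A$.** The three thresholds then coincide. Each derivative label is worth one value label, even though $n$ directions are never differentiated. For fixed $d$ and $m$, this holds in all sufficiently high degrees.

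**Otherwise, reuse favors restricted inversion.** From $N_{\rm res}$ inputs onward, the remaining error depends only on $y$, and every further derivative label is redundant. Full identification saves only the factor

$$\frac DA=\prod_{i=1}^k\frac{d+i}{d-m+i}\le(1-m/d)^{-k}.$$

For fixed $k$ and $m=o(d)$, we obtain $N_{\rm res}\sim d^{k-1}/(k-1)!$ and $N_{\rm full}\sim d^k/k!$.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas at dimensions and ranks used in the synthetic and Navier–Stokes studies of Anonymous (2027). The entries are counts for polynomial models. No networks were trained.

Table 1: **Number of training inputs required.**

| $d$ | $m$ | $k$ | Values only | $N_{\rm res}$ | $N_{\rm new}$ | $N_{\rm full}$ |
|---|---|---|---|---|---|---|
| 16 | 6 | 4 | 4845 | 641 | 693 | 1001 |
| 16 | 8 | 4 | 4845 | 539 | 539 | 539 |
| 4096 | 400 | 3 | $1.15\times10^{10}$ | $7.60\times10^6$ | $2.86\times10^7$ | $8.43\times10^9$ |

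The first two rows lie on opposite sides of the transition $D=(m+1)A$. At the dimensions of the last row, reuse cannot be free in any degree below 59.

## 6 RELATED WORK

Alexander & Hirschowitz (1995) treat full gradients; Brambilla & Ottaviani (2008) give an exposition. The closest result to Theorem 1 is that of Brambilla & Ottaviani (2011). They prove maximal rank for $k\neq2$, with five exceptions, when the points and the derivative subspaces are jointly general. Making the subspaces equal can lower the rank, so their theorem gives no lower bound on the rank considered here. Prescribing the same derivatives at all nodes is a uniform Birkhoff problem (Lorentz, 1992), which Crainic (2004) studies on rectangular grids. We know of no earlier rank formula for a common proper subspace at general nodes in arbitrary dimension and degree. For related secant problems, symmetry gives maximal rank away from the critical sample size (Blomenhofer & Casarotti, 2023), and closing the remaining gap requires further arguments (Abo et al., 2024).

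Our proof uses the Alexander–Hirschowitz theorem as an input. Case 1 of Appendix C adapts the differential Horace method (Alexander & Hirschowitz, 2000). Lemma 3 is a version of the monomial reduction of Dumnicki & Jarnicki (2007), and separation by scales is in the spirit of Draisma (2008).

In operator learning, Qiu et al. (2024) also supervise derivatives along a reused basis, and Luo et al. (2025) bound the errors caused by derivative-informed dimension reduction. The question studied here is what a finite set of such labels determines when the input is not reduced.

## 7 DISCUSSION AND CONCLUSION

For polynomial surrogates of degree at least three, reusing a derivative basis creates exactly one obstruction: the dependence on unsupervised coordinates alone must be learned from values. This obstruction determines when reuse is free and when restricted inversion becomes exact long before full-space inversion.

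**Limitations.** For $k\ge3$ and $m\le5$ we prove only (1). In that range, the sporadic Alexander–Hirschowitz exceptions enter the construction and some counting inequalities fail. The results concern exact labels and polynomial maps, and do not address conditioning or the implicit bias of neural networks. The adjoint probes used to construct the basis are not counted as training labels.

## A NOTATION AND RANK PRINCIPLES

In Appendices A–D we assume $m\ge6$ and $k\ge3$, and write $\nabla=\nabla_x$. Let $S^j$ be the space of forms of degree $j$ in $x$, and set

$$A_i=\binom{n+i}{i},\qquad L_j=S^j\otimes\mathbb R[y]_{\le k-j},\qquad w_j=\dim L_j=A_{k-j}\dim S^j.$$

Then $\mathcal P_k=L_0\oplus\dots\oplus L_k$, $w_0=A$ and $w_1=mA_{k-1}$. The component $f_j\in L_j$ of $f$ satisfies Euler's identity $x\cdot\nabla f_j=jf_j$. The group $GL_m$ acts on $x$ and preserves each $L_j$.

A *gradient site* $p=(x,y)$ contributes the $m$ rows $\nabla f(p)$ to a linear system. A *full site* also contributes the value row $f(p)$. A system has *maximal rank* if its rows are independent or its kernel is zero. *General* means outside a proper algebraic subset, so finitely many general properties hold simultaneously and almost surely.

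We use two standard facts.

- **(P1)** The general rank is at least the rank at any special configuration. It is also at least the rank of any limit obtained from special configurations after invertible row and column operations. This holds because minors are polynomials in the sites and rank is lower semicontinuous.
- **(P2)** A general value row lowers the dimension of any nonzero polynomial space by one.

A space is *regular* if any number of general gradient sites have maximal rank on it. If general gradient sites and general values are imposed on a regular space, they have maximal rank and their kernel is regular. To see this, impose the values last and use (P2).

**Alexander–Hirschowitz theorem (the case used here).** *The space of forms of degree at least three in at least six variables is regular with respect to all its variables.*

See Brambilla & Ottaviani (2008, Theorem 1.1). The complex statement implies the real one because real points are Zariski dense.

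## B INDEPENDENCE OF THE DERIVATIVE LABELS

### B.1 Joining regular spaces

**Lemma 1 (Partial site).** *Let $X\subset L_j$, $j\ge1$, be regular and $GL_m$-invariant, with $\dim X\ge m$. Let $y$ be general, let $R\subset\mathbb R^m$ be any subspace, and let $x\notin R$. Then*

$$\{f\in X:\ \partial_vf(x,y)=0\text{ for all }v\in R\}$$

*is regular and has codimension $\dim R$.*

*Proof.* Pairs $(x,R)$ with $x\notin R$ and given $\dim R$ form one $GL_m$-orbit, so we may take the pair general. Let $K\subset X$ be the kernel of any number of general gradient sites. By regularity, $f\mapsto\nabla f(x,y)$ has rank $\min\{m,\dim K\}$ on $K$. The derivatives along a general $R$ therefore have rank $\min\{\dim R,\dim K\}$ on $K$. This gives both claims. □

**Lemma 2 (Chains).** *Let $X_1,\dots,X_q$ be regular spaces, each contained in some $L_j$ with $j\ge1$. Suppose a diagonal scaling $T_\lambda$ of the variables satisfies $f\circ T_\lambda=\lambda^{e_i}f$ on $X_i$, where $e_1<\dots<e_q$. If $X_1,\dots,X_{q-1}$ are $GL_m$-invariant and have dimension at least $m$, then $\bigoplus_iX_i$ is regular.*

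*Proof.* Write $f=\sum_i\lambda^{-e_i^2/2}\phi_i$ with $\phi_i\in X_i$, and move a site $p$ to $T_{\lambda^\sigma}p$. After rescaling rows, $\phi_i$ contributes $\lambda^{-(e_i-\sigma)^2/2}\nabla\phi_i(p)$. As $\lambda\to\infty$, the choice $\sigma=e_i$ gives the rows $\nabla\phi_i(p)$. The choice $\sigma=(e_{i-1}+e_i)/2$ gives a *junction*, with rows $\nabla(\phi_{i-1}+\phi_i)(p)$.

Start with $X_q'=X_q$. Given a regular $X_i'\subset X_i$ with $i>1$, impose $\lfloor\dim X_i'/m\rfloor$ general sites on it. Their rows are independent and their kernel $K$ has dimension less than $m$. If $K=0$, set $X'_{i-1}=X_{i-1}$.

Otherwise, add a general junction $p=(x,y)$. The gradient at $p$ is injective on $K$. The junction therefore determines $\phi_i$ from $\phi_{i-1}$ and requires $\partial_v\phi_{i-1}(p)=0$ for all $v\in R:=(\nabla K(p))^\perp$. Some element of $K$ is nonzero at $p$, so $x\notin R$ by Euler's identity. By Lemma 1, the allowed $\phi_{i-1}$ form a regular space $X'_{i-1}$ of codimension $m-\dim K$. In particular, the junction lowers the total dimension by $m$.

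On reaching $X_1'$, all rows used so far are independent, and any number of further sites have maximal rank on $X_1'$. Smaller systems are obtained by discarding sites. Apply (P1). □

### B.2 The quadratic level

**Lemma 3 (Monomial removal).** *Let $X$ be spanned by monomials $x^\beta y^\alpha$. Give the variables real weights that distinguish these monomials. Scan them by decreasing weight, selecting a monomial whenever its exponent $\beta$ is linearly independent of those already selected. If $m$ monomials are selected and the others span a regular space $X'$, then $X$ is regular.*

*Proof.* Let $\omega$ denote weight, and place one site at the point with coordinates $\lambda^{\omega(x_i)},\lambda^{\omega(y_l)}$. There, $x_i\partial_{x_i}$ sends $M=x^\beta y^\alpha$ to $\beta_i\lambda^{\omega(M)}$. The $m$ rows are independent. Their kernel has a basis

$$M-\sum_{M'}c_{MM'}\lambda^{\omega(M)-\omega(M')}M',$$

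where $M$ is unselected, $M'$ ranges over heavier selected monomials, and the coefficients do not depend on $\lambda$. The kernel tends to $X'$ as $\lambda\to\infty$. Apply (P1). □

**Lemma 4.** *If $n\ge2$ or $A_{k-2}$ is even, then $L_1,\dots,L_k$ and their direct sum are regular.*

*Proof.* For $j\ne2$, each block $S^jy^\alpha$ is regular. This is immediate for $j=1$ and follows from Alexander–Hirschowitz for $j\ge3$. Lemma 2, with a scaling of $y$ that separates its monomials, shows that $L_j$ is regular. Once $L_2$ is regular, Lemma 2 with the scaling $x\mapsto\lambda x$ handles the direct sum.

*Sweeps.* Let $Q[r,r']$ be the space of quadratic forms in $x_r,\dots,x_{r'}$, taken to be zero if $r>r'$. Order monomials first by their $y$-part. For a fixed $y$-part, scan $x_ix_l$ with $i\le l$ by increasing $l$ and then by increasing $i$. The weights $\omega(x_i)=-3^i$, with suitably large weights on $y$, realize this order.

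Suppose the two heaviest $y$-parts are $u$ and then $u'$, and the space contains $uQ[1,m]$ and $u'Q[1,r]$. Apply the selection of Lemma 3 for $s=0,\dots,r$. Before step $s$, the $u$-block is $uQ[s+1,m]$, and $u'Q[1,s-1]$ has been removed. The scan then selects exactly

$$ux_{s+1}x_l\quad(s<l\le m),\qquad u'x_ix_s\quad(1\le i\le s).$$

Thus the sweep replaces $uQ[1,m]$ by $uQ[r+2,m]$ and removes $u'Q[1,r]$.

A sweep with $r=m$ removes two complete blocks, which settles the case of even $A_{k-2}$. Otherwise, remove pairs in a graded order until only the $y$-parts $1,y_1,y_2$ remain. Weights can put these three in any order.

Let $h=\lfloor m/2\rfloor$. Sweep with $(u,u',r)=(1,y_1,h)$. Then reverse the order of the $x$-variables and sweep with $(y_2,1,m-h-1)$. What remains is $y_2Q[1,h]$ together with $y_1$ times every quadratic monomial outside $Q[1,h]$.

*The remaining space.* Write $x=(\xi,\eta)\in\mathbb R^h\times\mathbb R^{m-h}$ and $\theta=y_2/y_1$. After division by $y_1$, the remaining polynomials are

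$$\theta P(\xi,\xi)+2B(\xi,\eta)+C(\eta,\eta),$$

with $P$ and $C$ symmetric and $B$ bilinear. Site $i$ imposes

$$\theta_iP(\xi_i,\cdot)+B(\cdot,\eta_i)=0,\qquad B(\xi_i,\cdot)+C(\eta_i,\cdot)=0.\tag{5}$$

Hence $\theta_iP(\xi_i,\xi_l)=C(\eta_l,\eta_i)$. The $\theta_i$ are distinct, so symmetry gives $P(\xi_i,\xi_l)=0$ for $i\ne l$.

With $h+1$ general sites, the $\xi_i$ satisfy a linear relation whose coefficients are all nonzero. It follows that $P(\xi_i,\xi_i)=0$, so $P=0$. The $\eta_i$ span $\mathbb R^{m-h}$, and (5) gives $B=0$ and $C=0$.

For odd $m$, the space has dimension $m(h+1)$ and is therefore regular. For even $m$, it has dimension $mh+h$. With $h$ sites, $P$ is diagonal in the basis $(\xi_i)$ and determines $B$ and $C$ through (5). The kernel then has dimension at most $h$, so the space is again regular. □

## C ADDING THE VALUE LABELS

For $2\le j\le k$, define a system $\mathcal S_j(N,g,b)$ on $L_0\oplus\dots\oplus L_j$. It consists of $N$ general full sites and some *side rows*, namely $g$ general gradient sites and $b$ general values applied to $f_j$ alone. Call the system *admissible* if

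$$N\ge A,\qquad \big|(m+1)N+mg+b-(w_0+\dots+w_j)\big|\le m,\tag{6}$$

and the following conditions hold:

- $g=b=0$ if $j=k$;
- $g<m$ and $b\le w_{j+1}/m$ if $j<k$;
- $b\ge3m/2$ if $j=2$.

**Proposition 2.** *If $n\ge2$, every admissible system has maximal rank.*

We prove this by induction on $j$. Throughout, set $s=N-A$.

### C.1 Limiting rows

Substitute

$$f=\lambda^\gamma f_0+f_1+\dots+f_{j-1}+\lambda^{-3}f_j,\qquad \gamma\in\{0,\gamma_*\},\quad\gamma_*=\tfrac92(j-1).$$

Assign each full site $p=(x,y)$ a scale $\sigma$, and move it to $(\lambda^\sigma x,y)$. The components $f_0$, $f_i$ for $0<i<j$, and $f_j$ then carry the exponents $\gamma$, $i\sigma$ and $j\sigma-3$, respectively.

By Euler's identity, the gradient rows can cancel any one component of positive degree from the value row. Cancel $f_{j-1}$ at scale 2 and $f_j$ at scales 4 and 5. After rescaling and letting $\lambda\to\infty$, we obtain the following rows, evaluated at $p$. Scales 2 and 3 are used only for $j\ge3$.

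| Scale | Gradient rows | Value row, $\gamma=0$ | Value row, $\gamma=\gamma_*$ |
|---|---|---|---|
| 0 | $\nabla(f_1+\dots+f_{j-1})$ | $f_0+\dots+f_{j-1}$ | $f_0$ |
| 2 | $\nabla f_{j-1}$ | $f_j$ | $f_0$ |
| 3 | $\nabla(f_{j-1}+f_j)$ | not used | $f_0$ |
| 4 | $\nabla f_j$ | not used | $f_0$ |
| 5 | $\nabla f_j$ | $f_{j-1}$ | $f_{j-1}$ |

The side rows are unchanged. By (P1), it suffices to establish the required rank for such a limit.

### C.2 The base case $j=2$

From (6), $b\ge m$ and $w_1\le mA$, we get $(m+1)s\le w_2$. Thus $s\le mA_{k-2}/2\le w_1$. Let $N_1=\lfloor(w_1-s)/m\rfloor$, so that $0\le N_1\le A$. Again by (6),

$$m(N-N_1+g)\le w_2+2m-1-b<w_2+m/2.$$

Both $m(N-N_1+g)$ and $w_2$ are multiples of $m/2$. Therefore $m(N-N_1+g)\le w_2$.

Omit the $b$ side values for the moment. Take $\gamma=\gamma_*$, with $N_1$ sites at scale 0, $A-N_1$ at scale 4 and $s$ at scale 5. The limit has three diagonal blocks:

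- $A$ values on $L_0$;
- $N_1$ gradient sites and $s$ values on $L_1$;
- $N-N_1+g$ gradient sites on $L_2$.

Each block has independent rows, by Lemma 4 and (P2). Hence the general system without side values has independent rows.

On its kernel, $f\mapsto f_2$ is injective, because $N\ge A$ general full sites force first $f_1=0$ and then $f_0=0$ when $f_2=0$. Applying (P2) to the image of this kernel shows that restoring the side values gives maximal rank.

### C.3 The inductive step $j\ge3$

For $i\ge2$ we have $\dim S^{i+1}/\dim S^i=(m+i)/(i+1)\le m/2$. Since $n\ge2$, it follows for $2\le i<k$ that

$$w_i-\frac{w_{i+1}}m\ \ge\ \big(A_{k-i}-\tfrac12A_{k-i-1}\big)\dim S^i\ \ge\ 2\dim S^i\ \ge\ m(m+1).\tag{7}$$

In particular, the side rows are independent on $L_j$. Write

$$w_j-mg-b=mt+\epsilon,\qquad0\le\epsilon<m.$$

The side rows, $t$ general gradient sites and $\epsilon$ general values form an invertible square system on $L_j$. We call it the *top block*.

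If $j=3$, then $mt+\epsilon\ge\dim S^3$. This is an equality for $k=3$. For $k>3$ it follows from (7) and $mg\le m(m-1)\le\dim S^3$. Consequently,

$$t\ge\lfloor(m+1)(m+2)/6\rfloor\ge3m/2\qquad(j=3).\tag{8}$$

If $k=3$, then $3(mt+\epsilon)=m\binom{m+2}{2}$, so $m$ divides $3\epsilon$ and

$$\epsilon\le2m/3\qquad(k=3).\tag{9}$$

**Case 1: $s\ge t+\epsilon$.** Take $\gamma=0$, with $t$ sites at scale 5, $\epsilon$ at scale 2 and the rest at scale 0. The limit is the direct sum of the top block and $\mathcal S_{j-1}(N-t-\epsilon,\epsilon,t)$. Removing a square block preserves the difference in (6). Together with $t\le w_j/m$ and (8), this shows that the second system is admissible. The induction hypothesis applies.

**Preparation for $s<t+\epsilon$.** Put $N'=N-t-A_{k-1}$ and $c=A_{k-2}-\frac12A_{k-3}\ge2$. We claim that

$$N'\ge m,\qquad\epsilon\le A_{k-1}.\tag{10}$$

By (6),

$$mN'\ge w_2+\dots+w_{j-1}+\epsilon-s-m>w_2+\dots+w_{j-1}-t-m.$$

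For $j=3$ we have $t\le w_3/m$, and for $j>3$ we have $t\le w_{j-1}$ by (7). In both cases $mN'>w_2-w_3/m-m$. Thus (7) gives $N'+1>(m+1)c/2$, which proves the first claim.

On the other hand,

$$N'+1\le A-A_{k-1}+\epsilon=\tfrac nkA_{k-1}+\epsilon.$$

If $\epsilon>A_{k-1}$, it follows that $(1+n/k)\epsilon>(m+1)c/2$. For $k\ge4$ we have $c\ge(n+1)^2/2$, and this would imply $4+n>(n+1)^2$. For $k=3$, (9) would imply $\frac23(1+\frac n3)>\frac n2+\frac14$. Both inequalities fail for $n\ge2$, which proves (10).

In the remaining cases take $\gamma=\gamma_*$, and place $A_{k-1}$ *base sites* at points $(0,y)$ with general $y$. Up to scaling, their rows are exactly $f_0(y)$ and $\nabla f_1(y)$. Their gradient rows form an invertible square system on $L_1$.

A scale-2 site is *paired* if it shares its $y$-coordinate with a base site. Subtracting the base value row cancels $f_0$ exactly, so the limiting value row of a paired site is $f_j(p)$. We use a different base site for each paired site.

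Exactly $s$ sites will be paired or placed at scale 5. The other $A$ value rows form an invertible square system on $L_0$. We may therefore delete $f_0$, $f_1$ and these two square systems.

**Case 2: $\epsilon\le s<t+\epsilon$.** Use $\epsilon$ paired sites, $s-\epsilon$ sites at scale 5, $t-(s-\epsilon)$ at scale 4 and $N'-\epsilon$ at scale 0. This is possible by (10). The rows on $f_j$ form the top block.

On $L_{j-1}$ there are $\epsilon$ general gradient sites and $s-\epsilon$ general values. They are independent by (7), and their kernel $X$ is regular. By Lemma 2, the space $L_2\oplus\dots\oplus L_{j-2}\oplus X$ is regular. The scale-0 sites have maximal rank on it, as required.

**Case 3: $s<\epsilon$.** Use $t$ sites at scale 4, one site $p_0$ at scale 3, sites $p_1,\dots,p_{m-1}$ at scale 2, and $N'-m$ sites at scale 0. Write $p_i=(x^{(i)},y^{(i)})$. We will pair $s$ of the scale-2 sites, choosing which ones below.

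Let $Y\subset L_2\oplus\dots\oplus L_{j-1}$ be the kernel of the gradient rows at scales 0 and 2. As in Case 2, these rows have maximal rank. Since $m^2\le w_{j-1}$, the same argument applies after appending either $\nabla f_{j-1}(p_0)$ or $f_{j-1}(p_0)$. Define

$$R=\{\nabla f_{j-1}(p_0):f\in Y\}^\perp .$$

The first enlarged system gives $m-\dim R=\min\{m,\dim Y\}$. If $Y\neq0$, the second gives an $f\in Y$ with $f_{j-1}(p_0)\ne0$, so $x^{(0)}\notin R$ by Euler's identity.

Choose a subspace $R'\subset R$ such that

$$\dim R'=\min\{\dim R,\epsilon-s\},\qquad x^{(0)}\notin R'.$$

This is also possible when $Y=0$, because $\epsilon-s<m$. The vectors $x^{(0)},\dots,x^{(m-1)}$ form a basis, and $\dim R'+1+s\le m$. We can therefore select $s$ of $x^{(1)},\dots,x^{(m-1)}$ that are independent modulo $R'+\mathbb Rx^{(0)}$. Pair the corresponding sites by placing base sites at their $y$-coordinates. This does not change $Y$ or $R$.

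Now consider the following rows on $L_j$: the derivatives along $R'$ at $p_0$, the $s$ paired values, the $t$ gradient sites, and the side rows. There are at most $w_j$ of them. By Lemma 1 and (P2), they are independent for general data.

They are also independent for our data. Indeed, linearly independent tuples consisting of a basis of $R'$, the vector $x^{(0)}$ and the $s$ selected vectors form one $GL_m$-orbit. The $y$-coordinates can be taken general simultaneously for the finitely many possible selections. The scale-4 sites and side rows can be chosen afterwards, since $R$ does not depend on them.

Let $K\subset L_j$ be the kernel of these rows with the $R'$-derivatives omitted. Then $\dim K=\epsilon-s$, and the $R'$-derivatives are independent on $K$. The only rows of the limiting system not yet imposed are $\nabla(f_{j-1}+f_j)(p_0)$. On $Y\oplus K$ their rank is at least

$$(m-\dim R)+\dim R'=\min\{m,\dim Y+\dim K\}.$$

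If $Y\ne0$, all earlier rows are independent, so the whole system has maximal rank. If $Y=0$, its kernel is zero because $\dim K<m$. This proves Proposition 2. □

## D PROOF OF THE RANK THEOREM

By (P2), each input without derivatives lowers a positive kernel dimension by one. It therefore suffices to treat $N=N_L$. Whenever the full sites have maximal rank, (2) follows from (1).

Maximal rank for all $N$ follows from maximal rank at the two *critical values* $\lfloor D/(m+1)\rfloor$ and $\lceil D/(m+1)\rceil$, by discarding or adding sites.

**The case $n\ge2$.** Suppose $N\le A$. The value rows are independent on $L_0$, and the gradient rows vanish there. By Lemma 4, the total rank is $N+\min\{mN,D-A\}$, which gives (2).

If $D\le(m+1)A$, the kernel is already zero at $N=A$, and we are done. Otherwise both critical values are at least $A$, and Proposition 2 applies to $\mathcal S_k(N,0,0)$.

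**The case $n=0$.** Homogenization identifies full sites on $\mathcal P_k$ with gradient sites on forms in $m+1$ variables. The result is the Alexander–Hirschowitz theorem.

**The case $n=1$.** We prove maximal rank by induction on $k$. For $k=3$, Lemma 4 applies because $A_1=2$. Write $\dim S^3=mt+\epsilon$ with $0\le\epsilon<m$. Then $A=4$ and

$$D-(m+1)(A+t+\epsilon)=m^2-t-m\epsilon\ge0,$$

by (9) and $t\le m^2/3$. Both critical values thus fall under Case 1 of Appendix C. That case and the base case use only regularity of the $L_j$ and (8), so they apply here.

For $k\ge4$, write $f=\lambda^{-1}G(x)+yH(x,y)$, with $\deg G\le k$ and $H\in\mathcal P_{k-1}$. Let $J=(\mathrm{id},\nabla)$ denote the full-site rows. As $\lambda\to\infty$, a general site gives $JH$, a site on $y=0$ gives $JG$, and the site $(x^{(0)},\lambda^{-1})$ gives

$$JG(x^{(0)})+JH(x^{(0)},0).\tag{11}$$

Use $\lfloor\dim\mathcal P_{k-1}/(m+1)\rfloor$ general sites. By induction their rows are independent, and they confine $H$ to a space $K$ with $\dim K\le m$.

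If $K\ne0$, add (11). Translation invariance in $y$ lets us regard $(x^{(0)},0)$ as a further general site. Thus $H\mapsto JH(x^{(0)},0)$ is injective on $K$, and its image contains a vector with nonzero value coordinate. The rows (11) determine $H$ and confine $JG(x^{(0)})$ to this image. After homogenizing $G$, this is a partial site as in Lemma 1, in $m+1$ variables. The nonzero value coordinate and Euler's identity give $(1,x^{(0)})\notin R$.

Whether or not $K=0$, all rows used so far are independent, and the allowed homogenized $G$ form a regular space. Placing all further sites on $y=0$ gives maximal rank, and smaller systems follow by discarding sites. By (P1), Theorem 1 follows. □

## E PROOFS OF THE RECOVERY THEOREM AND THE QUADRATIC FORMULA

**Proof of Theorem 2.** By (P2), $\dim(\mathcal K\cap\mathbb R[y])=(A-N)_+$. Theorem 1 therefore shows that $\mathcal K\subset\mathbb R[y]$ exactly when $D-N-mN_L\le(A-N)_+$, which is (3). It also shows that $\mathcal K=0$ exactly when (4) holds.

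Under (3), the error $\mathcal F_{\rm nn}-\mathcal F$ is constant on $a_{\rm ref}+\mathcal V$, and the correction at $a_{\rm ref}$ removes that constant. This proves (i). Part (ii) is immediate.

If (3) fails, choose $f\in\mathcal K$ that depends on $x$. Then $f(a')-f(a_{\rm ref})$ is a nonzero polynomial on the space of pairs with $a'-a_{\rm ref}\in\mathcal V$.

If (4) fails, choose any nonzero $f\in\mathcal K$. It is nonconstant because $f(a_1)=0$. Hence, for each $a_{\rm ref}$, the same difference is nonzero for almost every $a'$.

In either case choose $u$ with $\mathcal Ru=d_{\rm obs}-\mathcal R\mathcal F(a')$, and set

$$\mathcal F_{\rm nn}=\mathcal F+\frac{f}{f(a')-f(a_{\rm ref})}\,u .$$

This surrogate has zero training loss and satisfies $\mathcal L_{\rm nn}(a')=0$. □

**Proof of Proposition 1.** Identify a quadratic $f$ with a symmetric form $B$ on $\mathbb R^{d+1}$, and identify $\mathcal V$ with $\{0\}\times\mathcal V$. Let $E$ be the span of the vectors $(1,a_i)$ for $i\le N_L$. Almost surely, $\dim E=\nu$ and $\dim(E\cap\mathcal V)=\tau$.

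The derivative equations say that $B(E,\mathcal V)=0$. In bases adapted to $E\cap\mathcal V$, the only repeated equations come from symmetry on that intersection. Their rank is therefore $m\nu-\binom\tau2$.

On their kernel, $B|_E$ factors through $E/(E\cap\mathcal V)$, so its values at the labeled inputs agree with those of a quadratic in $y$. Conversely, every quadratic in $y$ lies in this kernel. These values thus add rank $\min\{N_L,A\}$. Apply (P2) to the remaining $N-N_L$ inputs. □
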